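# Greedy Coordinate Descent Stays on the Support: Screening Thresholds for Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent (GCD), started at zero on a 1-norm regularized problem, is observed to update almost only coordinates that are nonzero at the solution. We prove this when the irrelevant features are Gaussian, and we locate where it stops being true. Consider the LASSO with $n$ samples and $d$ noise features, and let $m$ be the predicted number of noise features in the solution. If $m\le n/((2+\eta)\log d)$, then with high probability GCD never selects a noise feature that is zero at the solution. For larger $m=o(n)$, it selects $o(m)$ such features and converges at the rate $1-\Omega(1/m)$. Up to $m=(1-\eta)n$, it selects $O(m)$ of them. Lower bounds show that the second range has the right order, and that the first does when $d$ is polynomial in $n$. We also give an exact screening criterion for every smooth convex loss, and a working set bound that needs no strong convexity.

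## 1 Introduction

Fang, Fan, Sun and Friedlander (2020) attribute the speed of GCD on sparse problems to implicit screening: from a zero initialization, the method rarely selects a coordinate that vanishes at the solution. They show that the convergence rate is governed by the working set, which is the set of coordinates ever selected, and they bound its size.

Their bound leaves the phenomenon largely unexplained. It assumes strong convexity, which the LASSO lacks when there are more features than samples. It can also be much larger than the support. They pose both issues as open problems.

We study these problems in the model of their motivating experiment, where the irrelevant features are independent Gaussian vectors. Over a wide range, the noise features in the working set turn out to be *exactly* those in the support. This holds over the whole infinite run, even though some excluded features miss the support by a polynomially small margin. Beyond that range, the two sets agree up to a vanishing fraction until the support size is proportional to the sample size. The algorithm is unmodified, with no warm start or continuation in the penalty.

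## 2 Related Work

### 2.1 Greedy coordinate descent

Nutini et al. (2015) and Karimireddy et al. (2019) prove linear rates for GCD under strong convexity in the 1-norm. Fang et al. (2020) restrict the strong convexity constant to the working set. For the unregularized method, Luo, Spindler and Kück (2016) count repeated selections under sparse eigenvalue conditions and obtain polynomial rates.

### 2.2 Methods with sparse iterates

Xiao and Zhang (2013) and Zhao, Liu and Zhang (2018) keep their iterates sparse by decreasing the penalty gradually. They require a penalty above the noise level and uniform sparse eigenvalue bounds. For Gaussian designs, such bounds at sparsity $s$ require $n$ of order $s\log(d/s)$. Our results extend below that penalty and beyond that sparsity.

### 2.3 Random designs

Tropp and Gilbert (2007) analyze orthogonal matching pursuit by comparing it with a run confined to the planted support. Fletcher and Rangan (2012) use a Brownian motion argument to reduce the sample size for a $k$-sparse signal to about $2k\log d$, which is the LASSO recovery threshold of Wainwright (2009). These are the closest precedents for Theorem 3, and we borrow the confined run from them. Our run is confined to the random support of the minimizer and has infinitely many steps. Su (2018) shows that sequential methods soon leave the *planted* support when the signal is denser. Our question is whether GCD leaves the support of the *minimizer*.

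Several tools are also borrowed. Leave-one-out trajectories appear in Ma et al. (2020). Bounding residual differences by coefficient path length goes back to Jones (1987). Our weighted isometry estimate resembles the weighted eigenvalue condition of Bellec, Lecué and Tsybakov (2018). Equation (2) is a simplified form of the calibration of Bayati and Montanari (2012).

## 3 Problem statement

We consider

$$\min_x\; F(x):=f(x)+\lambda\|x\|_1,\qquad f(x)=\varphi(Ax), \tag{1}$$

where $\lambda>0$ and $\varphi:\mathbb R^n\to[0,\infty)$ is convex with a 1-Lipschitz gradient. The LASSO has $\varphi(u)=\frac12\|u-b\|^2$. The columns $a_i$ of $A$ are of two kinds.

- The $k$ *signal* columns, indexed by $K$, are fixed and nonzero. They may be related to $\varphi$ in any way.
- The $d\ge2$ *noise* columns, indexed by $N$, are independent $\mathcal N(0,I/n)$ vectors.

A fully Gaussian design whose response depends on $k$ features has this form after conditioning on those features and the response.

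Define the residual $r(x)=-\nabla\varphi(Ax)$ and the gap $h(x)=F(x)-\min F$.

**Selection rule (GS-s).** Select the smallest index that maximizes

$$Q_i(x)=\operatorname{dist}\big(\langle a_i,r(x)\rangle,\ \lambda\,\partial|x_i|\big),$$

and let $Q(x)$ denote the maximum.

**Algorithm 1 (GCD).** Set $x^0=0$. If $Q(x^t)=0$, remain at $x^t$. Otherwise select $i$ and move $x_i$ downhill by $Q(x^t)/\|a_i\|^2$, stopping at zero if its sign would change.

This is the proximal step with post-processing used by Fang et al. (2020). We write $r^t$, $Q_t$ and $h_t$ for the values at $x^t$. All minimizers share one residual $r^*$ (Lemma 6).

**Definition 1.** The *noise working set* $W\subseteq N$ consists of the noise coordinates that are ever selected. The *noise support* is $S=\{i\in N:|\langle a_i,r^*\rangle|=\lambda\}$, and $\tau=|S|$.

Almost surely, $S$ is the noise part of the support of every minimizer, and $S\subseteq W$ (Lemma 7). Thus $W=S$ is the best possible outcome. The full working set has at most $k+|W|$ elements.

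### 3.1 Three regimes of screening

**Theorem Sketch 1.** *For the LASSO, let $m$ be the predicted value of $\tau$ defined in (2). As $m$ increases, GCD passes through the following regimes.*

| Predicted size | Working set |
|---|---|
| up to $n/((2+\eta)\log d)$ | $W=S$ |
| up to $o(n)$ | $\mathbb E\lvert W\rvert=(1+o(1))\,\mathbb E\tau$ |
| up to $(1-\eta)n$ | $\mathbb E\lvert W\rvert=O(\mathbb E\tau)$ |

Theorem 5 gives the full statement, together with rates and lower bounds.

## 4 Analysis

All proofs are in the supplement. The letters $c$, $C$ and $C_0$ denote positive absolute constants.

### 4.1 The trajectory seen by a new feature

The first lemma holds for any fixed matrix $A$.

**Lemma 2.** *Let $x^*$ be a minimizer, let $q>0$, and suppose that $\|x^t-x^*\|_1\le R$ for all $t\ge t_0$.*

*(a) At most $1+65R/q$ coordinates with $\|a_i\|\le2$ are first selected at a time $t\ge t_0$ with $Q_t>q$.*

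*(b) If $a$ is a centered Gaussian vector with covariance at most $I/n$, then for $s\ge0$,*

$$\mathbb P\Big(\sup_{t\ge t_0,\ Q_t\le q}|\langle a,r^t-r^*\rangle|>(C_0+s)\sqrt{qR/n}\Big)\le e^{-s^2/2}.$$

Part (b) has no factor for the number of iterations. To a new feature, the whole trajectory behaves like a single vector of length $\sqrt{qR}$.

### 4.2 Exact screening

Let $\mu$ be the strong convexity constant of $f$ in the 1-norm on the set

$$\{x:\operatorname{supp}x\subseteq K\cup S,\ F(x)\le F(0)\}.$$

For the LASSO, $\mu\ge\sigma_{\min}(A_{K\cup S})^2/(k+\tau)$. Put $\Lambda=\max\{1,\sqrt{2F(0)}/\lambda\}$.

**Theorem 3.** *For every $\nu\ge C_0+2$,*

$$\mathbb P\big(W\ne S\text{ and }n\mu\ge\nu^2\big)\le\frac2d+d\,\big(1+\nu\log(d^3\Lambda)\big)\,e^{-(\nu-C_0-1)^2/2}.$$

If $\log\Lambda\le d^{o(1)}$, the condition $n\mu\ge(2+\eta)\log d$ therefore suffices for exact screening.

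The reason is that a feature outside the support must do more than violate its optimality condition. Its violation must be the largest one. That violation is of order $Q_t/\sqrt{n\mu}$ at most, so the feature loses at every scale, however small its margin. The bound of Fang et al. (2020) waits until a feature stops violating its condition, and so does not use this competition.

For example, take a fully Gaussian design with $n\ge(2+\eta)k\log d$. Outside an event of vanishing probability, whenever the LASSO solution contains no noise feature, neither does any iterate.

### 4.3 A bound without strong convexity

**Theorem 4.** *If $n\ge4\log d$, then for every $\varphi$, $A_K$ and $\lambda$,*

$$\mathbb E|W|\le2\,\mathbb E\tau+C\,\frac{F(0)^2\log^3d}{n\lambda^4}+C.$$

The signal columns may be collinear, and the minimizer need not be unique. For the LASSO with $\lambda=\Gamma^{-1}\|b\|\sqrt{\log d/n}$, the middle term is $O(\Gamma^4n\log d)$.

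### 4.4 Screening thresholds for the LASSO

**Assumption 1.** The problem is a LASSO with $d\ge2n$, $n\ge(k+1)\log^8d$ and $\log\Lambda\le\log^2d$. The signal columns have norm at most 2, and $\sigma_{\min}(A_K)\ge1/2$.

Gaussian signal columns meet the last two conditions with high probability. Let $\sigma=\operatorname{dist}(b,\operatorname{range}A_K)/\sqrt n$ be the noise level, and let $p(z)=\mathbb P(|Z|>z)$ for a standard normal $Z$. Define $z$ and $m$ by

$$m=d\,p(z),\qquad \sigma z\,(1-m/n)=\lambda. \tag{2}$$

The function $z(1-dp(z)/n)$ increases from 0 to $\infty$ where it is positive. Hence the solution is unique, and $m<n$. If $\sigma=0$, set $m=0$.

**Theorem 5.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds under Assumption 1, for fixed $\eta\in(0,1)$ and all large $n$.*

*(a) If $m\le n/((2+\eta)\log d)$, then with probability $1-o(1)$,*

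$$W=S\qquad\text{and}\qquad h_t\le\Big(1-\frac{c}{k+\tau+1}\Big)^th_0\quad\text{for all }t.$$

*(b) If $n/\log^2d\le m\le\varepsilon_0n$, then $|\mathbb E\tau-m|\le Cm\sqrt{m/n}$ and*

$$c\,e^{-Cn/m}\le\frac{\mathbb E|W\setminus S|}{m}\le C\Big(\frac mn\Big)^{1/4}, \tag{3}$$

$$\mathbb P(W=S)\le\exp\big(-c\,m\,e^{-Cn/m}\big)+d^{-3}. \tag{4}$$

*Moreover, with probability at least $1-d^{-3}$, $h_t\le(1-c/m)^th_0$ for all $t$.*

*(c) If $\varepsilon_0n\le m\le(1-\eta)n$, then $\mathbb E|W|\le C_\eta\,\mathbb E\tau$, where $C_\eta$ depends only on $\eta$.*

**Bound (3).** Within the range of part (b), the fraction of unnecessary coordinates vanishes if and only if $m=o(n)$.

**Bound (4).** Within the same range, exact screening fails with high probability once $m\ge2Cn/\log n$. When $d$ is polynomial in $n$, this matches part (a) up to a constant factor.

## 5 The Δ-GS-s rule

Fang et al. (2020) also propose a rule that selects the best previously used coordinate whenever its score exceeds $\sqrt\Delta\,Q_t$, and follows GS-s otherwise. Our upper bounds and rates hold for this rule for fixed $\Delta\in(0,1]$, with constants depending on $\Delta$. Their proofs use only three properties, which both rules have:

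- The selected score is at least a constant multiple of $Q_t$.
- A new coordinate is selected only if its score is maximal.
- Deleting columns does not alter the run before one of them is selected.

## 6 Conclusions

With Gaussian noise features, the screening ability of GCD is exact up to support size $n/\log d$ and asymptotically exact up to $o(n)$. It needs neither global strong convexity nor an assumption on the margins.

The results are asymptotic, and the constants are not tuned to small examples. When $m/n\to1$ we have only Theorem 4, and we do not know the true growth of the working set as $\lambda\to0$. Correlated noise features also remain open.

## References

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58.

Bellec, P., Lecué, G., and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 46.

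Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *AISTATS*.

Fletcher, A. K. and Rangan, S. (2012). Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Trans. Signal Process.*, 60.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 15.

Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *AISTATS*.

Luo, Y., Spindler, M., and Kück, J. (2016). High-dimensional $L_2$-boosting: Rate of convergence. arXiv:1602.08927.

Ma, C., Wang, K., Chi, Y., and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 20.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M. P., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*.

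Su, W. J. (2018). When is the first spurious variable selected by sequential regression procedures? *Biometrika*, 105.

Tropp, J. A. and Gilbert, A. C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 53.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 55.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 23.

Zhao, T., Liu, H., and Zhang, T. (2018). Pathwise coordinate optimization for sparse learning: Algorithm and theory. *Ann. Statist.*, 46.

# Supplement

## A Preliminaries

Let $\ell_t=\|x^{t+1}-x^t\|_1$. Call a step *full* if $\ell_t=Q_t/\|a_i\|^2$. A step that moves a coordinate away from zero is full, and a step that is not full returns a coordinate to zero. So at least half of the first $t$ steps are full. Define the margins $\delta_i=\lambda-|\langle a_i,r^*\rangle|\ge0$.

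**Lemma 6.** *For all $t$, $x$ and $x'$:*

1. $h_t-h_{t+1}\ge Q_t\ell_t/2$;
2. $F(x)-F(x')\le Q(x)\|x-x'\|_1$;
3. $\|r(x)-r(x')\|^2\le(Q(x)+Q(x'))\|x-x'\|_1$;
4. $h(x)\ge\frac12\|r(x)-r^*\|^2+\sum_i\delta_i|x_i|$.

*Proof.* The penalty is linear along a step. The decrease is therefore at least $Q_t\ell_t-\|a_i\|^2\ell_t^2/2$, which gives item 1. Item 2 holds because $F$ has a subgradient at $x$ of $\infty$-norm $Q(x)$.

Cocoercivity of $\nabla\varphi$ bounds the left side of item 3 by $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$. Adding subgradients of the penalty only increases this product, which proves item 3. In particular, $r^*$ is unique.

For item 4, combine

$$f(x)\ge f(x^*)-\langle r^*,A(x-x^*)\rangle+\tfrac12\|r(x)-r^*\|^2$$

with $\langle r^*,Ax^*\rangle=\lambda\|x^*\|_1$. ∎

The iterates satisfy $\|x^t-x^*\|_1\le2F(0)/\lambda$, so items 1 and 2 imply $h_t\to0$. If $f$ is $\mu$-strongly convex in the 1-norm on the initial sublevel set, then

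$$\tfrac\mu2\|x^t-x^*\|_1^2\le h_t\le Q_t^2/(2\mu). \tag{5}$$

In that case Lemma 2 applies with $R=q/\mu$ from the first time that $Q_t\le q$.

A superscript $(i)$ refers to the problem with column $i\in N$ deleted. That problem is independent of $a_i$.

**Lemma 7.** *Almost surely, $i\in S$ if and only if $|\langle a_i,r^{*(i)}\rangle|>\lambda$, and $i\notin S$ implies $r^*=r^{*(i)}$. Every minimizer has noise support $S$, and $S\subseteq W$. If $i$ is first selected at time $t$, then*

$$|\langle a_i,r^{t(i)}\rangle|=\lambda+Q_t\ge\lambda+Q_t^{(i)}. \tag{6}$$

*Proof.* Almost surely $|\langle a_i,r^{*(i)}\rangle|\ne\lambda$. If it is smaller than $\lambda$, a minimizer of the reduced problem is optimal for the full problem. Then $r^*=r^{*(i)}$ and $\delta_i>0$, so every minimizer vanishes at $i$. If it is larger, no minimizer vanishes at $i$, since such a minimizer would have residual $r^{*(i)}$.

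Limit points of the iterates are minimizers, so $S\subseteq W$. The two runs agree until $i$ is selected, which gives (6). ∎

We use the standard bounds $p(s)\le e^{-s^2/2}$ and

$$s\le-p'(s)/p(s)\le s+1\qquad(s\ge0). \tag{7}$$

## B Proof of Lemma 2

By Lemma 6, $h_t\le RQ_t$ for $t\ge t_0$.

(a) Each step in question is full, so it decreases the gap by at least $Q_t^2/8\ge\max\{q^2,h_t^2/R^2\}/8$. In particular, it increases $1/h$ by at least $1/(8R^2)$. After $\lceil R/q\rceil$ such steps the gap is at most $8Rq$, and at most $64R/q$ more can follow.

(b) Let $T=\{t\ge t_0:Q_t\le q\}$. On $T$ we have $h_t\le qR$. For $t\ge t_0$ with $h_{t+1}>0$,

$$\ell_t\le\frac{2(h_t-h_{t+1})}{Q_t}\le2R\,\frac{h_t-h_{t+1}}{h_t}\le2R\log\frac{h_t}{h_{t+1}}.$$

Item 3 of Lemma 6 then gives, for $t<t'$ in $T$ with $h_{t'}>0$,

$$\|r^t-r^{t'}\|^2\le4qR\log(h_t/h_{t'}).$$

Fix $u\in(0,1)$. By item 4, residuals with $h_t\le u^2qR$ lie within $2u\sqrt{qR}$ of $r^*$. For the other times in $T$, $\log h_t$ lies in an interval of length $2\log(1/u)$. Split this interval into pieces of length $u^2$. It follows that $\{r^t:t\in T\}\cup\{r^*\}$ is covered by $2+2u^{-2}\log(1/u)$ balls of radius $2u\sqrt{qR}$.

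Dudley's entropy integral now bounds the expected supremum by $C_0\sqrt{qR/n}$. By item 3, $\|r^t-r^*\|^2\le qR$ on $T$. The supremum is thus a $\sqrt{qR/n}$-Lipschitz function of a standard Gaussian vector, and Gaussian concentration finishes the proof. ∎

## C Proof of Theorem 3

Fix $i\in N$. Run GCD on the columns $K\cup S^{(i)}$, and mark this run with tildes. It is independent of $a_i$, and its optimal residual is $r^{*(i)}$.

Suppose that $i$ is the first coordinate outside $K\cup S$ selected by the full run, and that this happens at time $t$. Then $S=S^{(i)}$, $\mu=\mu^{(i)}$ and $x^t=\tilde x^t$. Since $|\langle a_i,\tilde r^t\rangle|\ge\lambda+\tilde Q_t$,

$$|\langle a_i,\tilde r^t-r^{*(i)}\rangle|\ge\tilde Q_t+\delta_i,\qquad \delta_i=\lambda-|\langle a_i,r^{*(i)}\rangle|>0. \tag{8}$$

We discard two events, each of probability at most $d^{-2}$. The first is $\|a_i\|>d$, which is controlled by Markov's inequality. The second is $0<\delta_i\le\lambda d^{-2}$. It is controlled by the fact that $\log|X|$ has density at most $1/2$ for any nondegenerate centered Gaussian $X$.

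By item 4 of Lemma 6, the left side of (8) is now at most $d\Lambda\lambda$. Hence $\tilde Q_t+\delta_i\in((1-1/\nu)q,\,q]$ for one of at most $1+\nu\log(d^3\Lambda)$ deterministic values $q=d\Lambda\lambda(1-1/\nu)^j$.

Fix $q$, condition on the other columns, and assume $n\mu^{(i)}\ge\nu^2$. By (5), Lemma 2(b) applies to the confined run with $R=nq/\nu^2$, so that $\sqrt{qR/n}=q/\nu$. Inequality (8) requires the supremum to exceed $(\nu-1)q/\nu$. This has probability at most $e^{-(\nu-1-C_0)^2/2}$. Summing over $q$ and $i$ proves the theorem. ∎

## D Proof of Theorem 4

We may assume $F(0)>0$. Take $t_0=0$ and $R=2F(0)/\lambda$, and choose $q$ so that

$$(C_0+2\sqrt{\log d})\sqrt{qR/n}=\chi\lambda,\qquad\chi=\frac1{20\log d}.$$

All noise columns have norm at most 2, except with probability $de^{-n/2}\le1/d$. By Lemma 2(a), the expected number first selected with $Q_t>q$ is at most $2+65R/q$. Also $R/q\le CF(0)^2\log^3d/(n\lambda^4)$.

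Suppose $i$ is first selected with $Q_t\le q$. By (6) and Lemma 2(b), $X=\langle a_i,r^{*(i)}\rangle$ satisfies $|X|\ge(1-\chi)\lambda$, outside an event of probability $d^{-2}$. Given the other columns, $X$ is a centered Gaussian. For all $s\ge0$,

$$p((1-\chi)s)\le2p(s)+d^{-2}.$$

This follows from (7) when $s\le3\sqrt{\log d}$ and from the tail bound otherwise. By Lemma 7, such a selection has probability at most $2\mathbb P(i\in S)+2d^{-2}$. Sum over $i$. ∎

## E Proof of Theorem 5

We compare both $W$ and $S$ with the set $J$ of features that correlate most strongly with the noise in $b$.

Write $X\lesssim Y$ for $X\le CY$. In cases (a) and (b) the constants are absolute, and $\varepsilon_0$ is chosen small relative to them. In case (c) they may depend on $\eta$ and $\varepsilon_0$, but every step that needs $\varepsilon_0$ to be small involves only absolute constants. We assume $m\ge1/d$ until the proof of part (a) in Section E.5.

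### E.1 Normalization

Put $\kappa=\sigma z/\lambda$. In cases (a) and (b), $\kappa=1/(1-m/n)$, so $(\kappa-1)n=\kappa m$.

In case (c), first replace $m$ by $\varepsilon_0n$ and $z$ by the solution of $dp(z)=\varepsilon_0n$. The old $z$ exceeds $1/2$ because $d\ge2n$. By (7), the new one is larger by at most $2\log(1/\varepsilon_0)$. Thus $1<\kappa\lesssim1$ and $(\kappa-1)n\lesssim m$.

Set $M=\max\{m,n/\log^2d\}$ and $\varepsilon=M/n\le\varepsilon_0$. Then

$$2\le z\le2\sqrt{\log d},\qquad k+1\le M/\log^6d.$$

By (7), for $j\ge0$,

$$p(z-j/z)\le e^{2j}\frac md,\qquad p(z+j/z)\le e^{-j}\frac md,\qquad p(z+1/z)\ge\frac m{8d}. \tag{9}$$

Rescale $b$ and $\lambda$ so that $\lambda=z$. Then $b=A_Kx^\circ+\kappa\sqrt n\,e$ for some $x^\circ$ and a unit vector $e\perp\operatorname{range}A_K$. Changing the sign of a column affects neither $W$ nor $S$, so we may write

$$a_i=\zeta_ie/\sqrt n+g_i\qquad(i\in N).$$

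Here the $\zeta_i$ are half-normal, and the $g_i\sim\mathcal N(0,\Pi/n)$ are independent of them, with $\Pi=I-ee^T$. Let $G$ have columns $g_i$. Let $P_K$ project onto $\operatorname{range}A_K$, and put $P=\Pi-P_K$. Define

$$J=\{i:\zeta_i>z\},\qquad\xi_i=(\zeta_i-z)_+,\qquad w_i=1+z(z-\zeta_i)_+,$$

$$\|u\|_w=\sum_iw_i|u_i|,\qquad\|u\|_\star=\|u\|+\|u\|_w/\sqrt M.$$

Write $x=(x^\circ+v,\,y)$ with $y\in\mathbb R^N$, and put

$$\beta=\kappa-\langle\zeta,y\rangle/n,\qquad\rho=r(x)-\sqrt n\,e=\sqrt n(\beta-1)e-A_Kv-Gy.$$

Up to an additive constant, $F$ equals

$$\Psi(x)=\tfrac12\|\rho\|^2+z\big(\|x^\circ+v\|_1-\|x^\circ\|_1\big)+\sum_i(z|y_i|-\zeta_iy_i). \tag{10}$$

### E.2 A good event

**Lemma 8.** *The following hold on an event $\mathcal E$ of probability at least $1-d^{-3}$. The same is true after deleting any one noise column.*

1. *For all $i\in N$, $\|a_i\|\le2$.*
2. *With $D=C\sqrt{M\log d}=o(\sqrt\varepsilon M)$, both $|J|$ and $\langle\zeta,\xi\rangle$ are within $D$ of $m$, and $\#\{i:\xi_i>1/z\}\ge m/8-D$. Also $\|\xi\|\lesssim\sqrt M/z$ and $\sum_ie^{-3w_i}\lesssim M$.*
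3. *For all $u\in\mathbb R^N$, $\big|\|PGu\|-\|u\|\big|+\|P_KGu\|\lesssim\sqrt\varepsilon\|u\|_\star$.*
4. *The run on $K$ alone, marked with tildes, satisfies $|\langle a_i,\tilde r^t\rangle|\le C\sqrt{\log d}+\tilde Q_t/2$ for all $i\in N$ and all $t$.*

*Proof.* Item 1 is Gaussian concentration.

For item 2, integration by parts gives $\mathbb E\zeta_i\xi_i=p(z)$. Consider the two indicators and the variables $\zeta_i\xi_i$, $(z\xi_i)^2$ and $e^{-3w_i}$. By (9), each has first and second moments $O(m/d)$. Each is $O(\log^2d)$ after truncating $\zeta_i$ at $4\sqrt{\log d}$. The truncation has no effect with probability $1-d^{-7}$, and it changes the expected sums by $o(1)$. Bernstein's inequality gives the claims, since $M\ge\log^6d$.

For item 3, condition on $\zeta$. For a standard Gaussian vector $\gamma$,

$$|\langle\gamma,u\rangle|\le\|(|\gamma|-3w)_+\|\,\|u\|+3\|u\|_w.$$

By item 2, the unit ball $\mathcal B$ of $\|\cdot\|_\star$ has Gaussian width $O(\sqrt M)$. We use the matrix deviation inequality (Vershynin, 2018, §9.1). For a standard Gaussian matrix $H$ with $j$ rows and a symmetric subset $\mathcal B$ of the Euclidean unit ball, it states that

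$$\sup_{u\in\mathcal B}\big|\|Hu\|-\sqrt j\|u\|\big|\le C(\operatorname{width}\mathcal B+s)$$

with probability at least $1-2e^{-s^2}$. Apply it with $s=\sqrt M$, for $j=n-k-1$ and for $j=k$.

For item 4, optimality gives $\|\tilde r^*\|^2\le\kappa^2n+4kz^2\lesssim n$. So all $|\langle a_i,\tilde r^*\rangle|$ are $O(\sqrt{\log d})$ with the required probability. The run on $K$ satisfies (5) with $\mu=1/(4k)$, and $\tilde Q_t\le z+2\|b\|$. Apply Lemma 2(b) with $R=4kq$ at the $O(\log^2d)$ scales $q=2^jz$, $j\ge0$, needed to cover this range. For each $i$ and $q$, the supremum exceeds $q/4$ with probability at most $e^{-c\log^8d}$. For a given $t$, use the smallest $q\ge\tilde Q_t$, which satisfies $q\le z+2\tilde Q_t$. ∎

Sections E.3 and E.4 are deterministic statements on $\mathcal E$. Item 2 shows that $\#\{i:w_i\le4\}\lesssim M$. For $u=(u_K,u_N)$ we have $PAu=PGu_N$ and $P_KAu=A_Ku_K+P_KGu_N$. Item 3 therefore gives

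$$\|u_N\|\le2\|\Pi Au\|+C\sqrt\varepsilon\,\frac{\|u_N\|_w}{\sqrt M},\qquad\|u_K\|_1\lesssim\sqrt k\Big(\|\Pi Au\|+\frac{\|u_N\|_w}{\sqrt M}\Big). \tag{11}$$

### E.3 Nearly optimal points

**Lemma 9.** *Suppose $B\ge1$ and $h(x)\lesssim BM/z^2$. Then*

$$\|\rho\|\lesssim\frac{\sqrt{BM}}z,\qquad\|y\|_\star\lesssim\frac{B\sqrt M}z,\qquad\langle\zeta,y_-\rangle\lesssim\frac{BM}{z^2}, \tag{12}$$

*where $y_-$ is the negative part of $y$. Moreover, for $i\in N$,*

$$\langle a_i,r(x)\rangle=\beta\zeta_i-y_i+\omega_i,\qquad\text{where}\quad\sum_i|u_i\omega_i|\lesssim\frac{B\sqrt{\varepsilon M}}z\|u\|_\star\ \text{ for all }u. \tag{13}$$

*Proof.* We have $z|y_i|-\zeta_iy_i=(z-\zeta_i)|y_i|+2\zeta_i(y_i)_-$ and

$$z-\zeta_i\ge\frac{w_i}{2z}-(\zeta_i-z+1/z)_+.$$

The subtracted vector has Euclidean norm $O(\sqrt M/z)$. The middle term of (10) is at least $-z\|v\|_1$. Bound $\|y\|$ and $\|v\|_1$ by (11), using $\Pi A(v,y)=-\Pi\rho$ and $z^2\sqrt{k/M}=o(1)$. This yields

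$$\Psi(x)\ge\tfrac14\|\rho\|^2+\frac{\|y\|_w}{4z}+2\langle\zeta,y_-\rangle-\frac{CM}{z^2}. \tag{14}$$

Next take $v=0$ and $y=(\kappa-1)(n/m)\xi$. Here $n|\beta-1|\lesssim D$ and $\|Gy\|\lesssim\sqrt M/z$, and the sum in (10) is nonpositive. Hence $\min\Psi\lesssim D^2/n+M/z^2\lesssim M/z^2$. Together with (14) and (11), this proves (12).

For (13), put $\omega=G^T\rho+y$. Then

$$\langle u,\omega\rangle=\langle u,y\rangle-\langle PGu,PGy\rangle+\langle P_KGu,\rho\rangle.$$

By item 3 of Lemma 8 and polarization, this is at most $C\sqrt\varepsilon\|u\|_\star(\|y\|_\star+\|\rho\|)$. The norm $\|u\|_\star$ does not depend on the signs of $u$, so (13) follows. ∎

By (13), a new coordinate needs roughly $\zeta_i\ge(z+Q)/\beta$ to be selected. The next lemma shows that this threshold cannot fall much below $z$.

**Lemma 10.** *In cases (a) and (b), if $1\le B\le\varepsilon^{-1/4}$ and $h(x)\lesssim BM/z^2$, then $\beta\in[\frac12,\frac32]$ and*

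$$|\beta|z\le z+Q(x)+CB\sqrt\varepsilon/z. \tag{15}$$

*In case (c), (15) holds with $B=1$. In cases (a) and (b), we also have $|\beta^*-1|\lesssim\sqrt\varepsilon/z^2$ at a minimizer, and*

$$\|u\|_w\lesssim z\sum_i\delta_i|u_i|+\sqrt M\|u\|\qquad(u\in\mathbb R^N). \tag{16}$$

*Proof.* Put $\theta=\beta z-z-Q(x)$ and suppose $\theta>0$. Then $\beta-1\ge\theta/z$. Since $\langle a_i,r(x)\rangle\le z+Q(x)$, equation (13) gives $y_i\ge\xi_i+\theta+\omega_i$ on $J$. Multiply by $\zeta_i$ and sum over $J$. Using $\|\zeta\mathbf 1_J\|_\star\lesssim z\sqrt M$ and the bound on $y_-$, we obtain

$$(\kappa-1)n-\frac{\theta n}z\ \ge\ \langle\zeta,y\rangle\ \ge\ m+\theta z|J|-CB\sqrt\varepsilon M-\frac{CBM}{z^2}.$$

Note that $|J|+n/z^2\gtrsim M$ and $M/z^2=\varepsilon n/z^2$.

In cases (a) and (b), $(\kappa-1)n\le m+2\varepsilon m$, so $\theta z\lesssim B\sqrt\varepsilon$. Also $|\beta-1|\le\|\rho\|/\sqrt n\le1/2$. This proves (15).

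In case (c), $\varepsilon$ is a constant, and the same inequality gives $\theta z\lesssim1$. If $\beta<0$, then $|\beta-1|\lesssim1/z$ forces both $z$ and $|\beta|$ to be bounded, so (15) still holds.

Now consider a minimizer in case (a) or (b). Since $y_i^*\langle a_i,r^*\rangle\ge0$, equation (13) gives $|\langle a_i,r^*\rangle|\le\beta^*\zeta_i+|\omega_i|$. By (15), $\beta^*-1\lesssim\sqrt\varepsilon/z^2$. Therefore

$$z\delta_i\ge w_i-2-z|\omega_i|,$$

where the case $i\in J$ is trivial. Multiply by $|u_i|$ and sum. Apply (13) and the inequality $2\|u\|_1\le\frac12\|u\|_w+C\sqrt M\|u\|$, which comes from splitting at $w_i=4$. This proves (16). Taking $u=\mathbf 1_S$ gives $\sum_{i\in S}w_i\lesssim M$. Thus $\tau\lesssim M$ and $\|\zeta\mathbf 1_S\|_\star\lesssim z\sqrt M$.

Finally, suppose $\beta^*=1-\alpha<1$. Optimality and (13) give $y_i^*\le(\xi_i-\alpha z)_++|\omega_i|\mathbf 1_{i\in S}$. Hence

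$$m+\alpha n\le\langle\zeta,y^*\rangle\le m-\frac m8\min\{\alpha z^2,1\}+C\sqrt\varepsilon M.$$

Since $m+n/z^2\gtrsim M$, this forces $\alpha z^2\lesssim\sqrt\varepsilon$. ∎

### E.4 The run

Let $\Omega=\{x:h(x)\le C_1(M/z^2+M^2/n)\}$, where $C_1$ is a large constant.

**Lemma 11.** *Every $x\in\Omega$ satisfies $\|x-x^*\|_1\lesssim M/z$. The iterate $x^t$ lies in $\Omega$ whenever a noise coordinate is selected at time $t$, and whenever $Q_t\le\varepsilon^{-1/4}/z$. In cases (a) and (b), $h_t\lesssim MQ_t^2$ for all $t$.*

*Proof.* On $\Omega$, Lemma 9 applies with $B=1+\varepsilon z^2\lesssim\log d$. By (11), $\|v\|_1\lesssim B\sqrt{kM}/z\lesssim M/z$. If $\varepsilon z^2\le1$, then (12) gives $\|y\|_1\lesssim M/z$. Otherwise $\|\rho\|\lesssim M/\sqrt n$, so $\langle\zeta,y\rangle\le(\kappa-1)n+\sqrt n\|\rho\|\lesssim M$. Then (10) gives

$$z\|y\|_1\le\Psi(x)+z\|v\|_1+\langle\zeta,y\rangle\lesssim M.$$

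Since $x^*\in\Omega$, the first claim follows.

We have $\Psi(x^\circ,0)=(\kappa-1)^2n/2$, so (14) gives $h^\circ:=h(x^\circ,0)\lesssim M/z^2+M^2/n$. Up to the first selection of a noise coordinate, the run equals the run on $K$. During this period (5) gives $h_t\le h^\circ+2k\tilde Q_t^2$.

At that first selection, item 4 of Lemma 8 forces $\tilde Q_t\lesssim\sqrt{\log d}$. Since $k\log d\lesssim M/z^2$, this iterate and all later ones lie in $\Omega$. An iterate outside $\Omega$ has $h_t\ge2h^\circ$, and hence $h_t\le4kQ_t^2$. This is impossible if $Q_t\le\varepsilon^{-1/4}/z\le\sqrt{\log d}/z$. The second claim follows, as does the third claim outside $\Omega$.

For $x\in\Omega$, put $u=x-x^*$ and $h=h(x)$. Lemma 6 gives $h\ge\frac12\|Au\|^2+\sum_i\delta_i|u_i|$. By (16) and (11), $\|u\|_1\lesssim\sqrt{Mh}+zh$. Combining this with the first claim,

$$\|u\|_1\lesssim\sqrt{Mh}+\min\{zh,M/z\}\lesssim\sqrt{Mh}.$$

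Now $h\le Q(x)\|u\|_1$ yields $h\lesssim MQ(x)^2$. ∎

A full step decreases the gap by at least $Q_t^2/8$, and at least half of the steps are full. Lemma 11 therefore proves the rate in part (b).

### E.5 Upper bounds

Take $B=\varepsilon^{-1/4}$ in case (b) and $B=1$ in case (c), and let $q=B/z$. By Lemmas 2(a) and 11, on $\mathcal E$ only $O(M/B)$ noise coordinates are first selected with $Q_t>q$.

To count the others, fix $i$ and condition on the remaining columns, assuming that they satisfy Lemma 8. In the next two paragraphs, all iterates and minimizers belong to the problem without column $i$.

Let $T=\{t:Q_t\le q\}$. By Lemma 11, these times lie in $\Omega$ and have $h_t\lesssim BM/z^2$. Also $\langle g_i,r^*\rangle=\langle g_i,\rho^*\rangle$ has variance $O(\varepsilon/z^2)$. Lemma 2(b), with $R\lesssim M/z$, gives

$$\sup_{t\in T}|\langle g_i,r^t\rangle|\le\sqrt{B\varepsilon}\,Y/z.$$

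Here $Y\ge0$ is independent of $\zeta_i$ and satisfies $\mathbb P(Y>C(1+s))\le3e^{-s^2/2}$. If $i\notin J$ is first selected with score at most $q$, then (6) and (15) give, for some $t\in T$,

$$z+Q_t\le|\beta_t|\zeta_i+\frac{\sqrt{B\varepsilon}\,Y}z\le\zeta_i+Q_t+\frac{CB\sqrt\varepsilon\,(1+Y)}z.$$

By (9), this has probability at most

$$\frac md\,\mathbb E\big[e^{2CB\sqrt\varepsilon(1+Y)}-1\big]\lesssim B\sqrt\varepsilon\,\frac md.$$

Similarly, $i\in S$ exactly when $|\beta^*\zeta_i+\langle g_i,\rho^*\rangle|>z$. In cases (a) and (b), Lemma 10 shows that $i\in S\triangle J$ forces $z|\zeta_i-z|\lesssim\sqrt\varepsilon(1+|Z|)$, where $Z$ is standard normal and independent of $\zeta_i$. By (7) and (9), this has probability $O(\sqrt\varepsilon\,m/d)$.

Summing over $i$ and including the exceptional events gives

$$\mathbb E|W\setminus J|\lesssim M/B+B\sqrt\varepsilon\,m\quad\text{in cases (b), (c)}, \tag{17}$$

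$$\mathbb E|S\triangle J|\lesssim\sqrt\varepsilon\,m+d^{-2}\quad\text{in cases (a), (b)}. \tag{18}$$

**Part (b).** Here $M=m=\mathbb E|J|$. The estimate of $\mathbb E\tau$ and the upper bound in (3) follow from (17) and (18).

**Part (c).** By (17), $\mathbb E|W|\lesssim n$. It remains to bound $\mathbb E\tau$ from below. The vector $r^{*(i)}/\lambda$ maximizes $\langle b,u\rangle-\frac\lambda2\|u\|^2$ over a convex set that does not depend on $\lambda$. Its norm is therefore nonincreasing in $\lambda$. By Lemma 7, so is $\mathbb E\tau$. Part (b), applied at the larger penalty for which $m=\varepsilon_0n$, gives $\mathbb E\tau\ge\varepsilon_0n/2$.

**Part (a).** Here $\varepsilon\to0$. By (18) and Lemma 8, $\tau\le m+o(n/\log d)$ with probability $1-o(1)$. For $u$ supported on $K\cup S$, (16) gives $\|u_N\|_\star\lesssim\|u_N\|$. Hence $\|Au\|\ge(1-C\sqrt\varepsilon)\|u_N\|$, and (11) gives $\|u_K\|_1\lesssim\sqrt k\|Au\|$. It follows that

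$$\mu^{-1/2}\le(1+C\sqrt\varepsilon)\sqrt\tau+C\sqrt k.$$

In the remaining case $m<1/d$, equation (2) gives $\sigma^2/\lambda^2\le1/(3\log d)$ for large $n$. The optimal residual on $K$ has squared norm at most $n\sigma^2+4k\lambda^2$. A union bound shows that $S=\emptyset$ with probability $1-o(1)$, and then $\mu\ge1/(4k)$.

In both cases $n\mu\ge(2+\eta/2)\log d$ with probability $1-o(1)$. Theorem 3 gives $W=S$. The run then stays in $K\cup S$, and its rate follows from (5), since $\mu\gtrsim1/(k+\tau+1)$.

### E.6 Lower bounds

We are in case (b), so $M=m$.

**Claim.** *Almost surely on $\mathcal E$, there is a time $t$ at which an independent $a\sim\mathcal N(0,I/n)$ satisfies*

$$|\langle a,r^*\rangle|<z\quad\text{and}\quad\langle a,r^t\rangle>z+Q_t \tag{19}$$

*with probability at least $\pi:=c\,(m/d)\,e^{-C/\varepsilon}$.*

*Proof.* Sum the inequality $y_i^*\ge\beta^*\zeta_i-z+\omega_i$ over $\{i:\xi_i>1/z\}$. Lemmas 8–10 give $\|y^*\|_1\gtrsim m/z$. We also have $\|y^*\|\lesssim\sqrt m/z$ and $\tau\lesssim m$. By Cauchy–Schwarz, there is $c_1>0$ such that deleting any set of at most $c_1m$ entries of $y^*$ leaves 1-norm $\gtrsim m/z$, and hence Euclidean norm $\gtrsim\sqrt m/z$. In particular, $|W|\ge\tau>c_1m$.

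Apply Lemma 2(a) with $q=B/z$ for a large constant $B$. It provides a time $t$ with $Q_t\lesssim1/z$ at which $y=y^t$ has at most $c_1m$ nonzero entries. By Lemma 11, $h_t\lesssim m/z^2$, so Lemmas 9 and 10 apply.

We next show that $\beta=\beta_t\ge1-C/z^2$. We may assume $\beta<1$ and $Q_t\le z$, since the bound is otherwise immediate. For each $i$, $y_i\langle a_i,r^t\rangle\ge(z-Q_t)|y_i|$. Summing gives

$$(z-Q_t)\|y\|_1\le\beta\langle\zeta,y\rangle+\langle Gy,\rho\rangle\le\beta\langle\zeta,y\rangle+Cm/z^2.$$

Also $z\|y\|_1\ge\langle\zeta,y\rangle-\|\xi\|\|y\|\ge\langle\zeta,y\rangle-Cm/z^2$, and $\langle\zeta,y\rangle=(\kappa-\beta)n\ge m$. Together these give $1-\beta\le Q_t/z+C/z^2$, as required.

Write $r^t=\alpha r^*+r^\perp$ with $r^\perp\perp r^*$. By (12), $\alpha=\beta/\beta^*+O(\varepsilon/z^2)$. Thus $\alpha\in[\frac13,3]$ and $\alpha\ge1-C/z^2$. Moreover $Pr^\perp=-PG(y-\alpha y^*)$, where

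$$\|y-\alpha y^*\|\gtrsim\sqrt m/z,\qquad\|y-\alpha y^*\|_\star\lesssim\sqrt m/z.$$

Item 3 of Lemma 8 gives $\|r^\perp\|\gtrsim\sqrt m/z$.

The Gaussian variables $\langle a,r^*\rangle$ and $\langle a,r^\perp\rangle$ are independent. The first has standard deviation $1+O(\sqrt\varepsilon/z^2)$, so it lies in $(z-1/z,z)$ with probability $\gtrsim m/d$. In that event $\alpha\langle a,r^*\rangle\ge z-C/z$. The second has standard deviation $\gtrsim\sqrt\varepsilon/z$, so it exceeds $Q_t+C/z$ with probability at least $e^{-C'/\varepsilon}$. This proves the claim. ∎

Apply the claim to the problem without column $i$. If $a_i$ satisfies (19), then $i\notin S$, and $i$ is selected no later than time $t$. Hence $\mathbb E|W\setminus S|\ge d\pi/2$, which is the lower bound in (3).

For (4), fix $U\subseteq N$ with $|U|\le d/2$. Let $\mathcal G_U$ be the event that the problem on $K\cup U$ has noise support $U$ and that its run satisfies the conclusion of the claim. This event depends only on the columns in $U$. It holds on $\mathcal E\cap\{W=S=U\}$, where the restricted and full runs coincide.

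Condition on the columns in $U$ and assume $\mathcal G_U$. Up to a null set, $S=U$ means that every other noise column satisfies the first condition in (19). For $W=S$ to hold as well, none of these columns may satisfy both conditions. By independence,

$$\mathbb P(W=S=U,\ \mathcal G_U)\le(1-\pi)^{d/2}\,\mathbb P(S=U).$$

On $\mathcal E$ we have $\tau\le Cm\le d/2$. Summing over $U$ gives $\mathbb P(W=S)\le e^{-\pi d/2}+d^{-3}$, which is (4). ∎
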